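# The Cost of Neighbor Matching: Near-tight Similarity and Bandwidth Bounds for Inner-product Protocols in High-dimensional Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In peer-to-peer (P2P) clustered federated learning, clients find their neighbors by exchanging model-sized vectors and evaluating similarities. We determine how much of each is needed by adaptive protocols that exchange linear combinations and evaluate inner products. There are $n$ clients, each with $d$ sub-Gaussian vectors in $\mathbb R^p$. Every cluster has at least $a=n/r$ members, and $\lambda$ is the signal-to-noise ratio of one pairwise similarity. Up to polylogarithmic factors, exact recovery takes $n$ similarities when $a\lambda^2\gg r$, and $r^2/\lambda^2+r^2/\lambda^4$ similarities when $1\ll a\lambda^2\ll r$. The optimal number of vectors exchanged per client is the square root of the number of similarities per client. For $r=n^\beta$ with $0<\beta<1/2$, both costs therefore jump by a power of $n$ at the spectral threshold. The upper bounds need $p\ge n$, at least polylogarithmic $d$, and a polynomially bounded ratio of center distances. The lower bounds use no hardness conjecture, but they need $p\ge(nd)^6$, and the $r^2/\lambda^4$ bound uses clusters of unequal sizes.

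## 1 Introduction

Clustered federated learning (FL) trains one model for each group of similar clients. The groups are hidden, so the clients must first find each other. Li et al. [1] proposed doing this without a server and without knowing the number of clusters. In their algorithm `PANM`, a client samples peers, keeps the most similar ones, and later enlarges its neighbor set. They compare methods by similarity computation and bandwidth.

Their analysis assumes that every true neighbor scores higher than every false one. They note that this assumption is strong, and they leave open how matching errors depend on the separation between clusters. Sampling also scales poorly: with $r$ equal clusters, a client inspects about $r$ peers before it meets one true neighbor. This leads to our question: *at a given separation, how many similarities and how much bandwidth does neighbor matching require?*

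We answer it for protocols built from linear combinations and inner products. Let $\lambda$ be the signal-to-noise ratio of one similarity, let $a$ be a lower bound on the cluster sizes, and let $r=n/a$. Table 1 gives the answer.

**Table 1.** Optimal worst-case costs, up to polylogarithmic factors, in the model of Section 3 with $p\ge(nd)^6$. The symbols $\ll,\gg$ hide polylogarithmic factors.

| Regime | Similarities in total | Vectors per client |
|---|---|---|
| $a\lambda^2\gg r$ | $n$ | $1$ |
| $1\ll a\lambda^2\ll r$ and $\lambda\ge1$ | $r^2/\lambda^2$ | $r/(\lambda\sqrt n)$ |
| $1\ll a\lambda^2\ll r$ and $\lambda<1$ | $r^2/\lambda^4$ | $r/(\lambda^2\sqrt n)$ |
| $a\lambda^2\ll1$ | impossible | impossible |

This paper makes three contributions.

- We give a protocol, Aggregated Neighbor Matching (`ANM`), that attains these costs for every $p\ge n$. It allows unequal clusters and does not know their number. In the first row its cost per client is polylogarithmic, even when pairwise similarities are nearly pure noise. In the third row it uses exhaustive search.
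- We prove matching lower bounds for $p\ge(nd)^6$, against protocols with unlimited adaptivity and computation. For $r=n^{1/3}$, for example, weakening the signal by a polylogarithmic factor raises the cost from about $n$ to about $n^{4/3}$ similarities.
- For the third row we develop a lower-bound method for adaptive linear measurements. We show that the truncated posterior of a hidden cluster stays *spread*. The fractional Kahn–Kalai theorem then shows that the next measurement cannot be aimed at the cluster.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the protocol and the theorems. Sections 5 and 6 discuss their scope and conclude. The proofs are in the appendices. We report no experiments.

## 2 Related Works

**Clustered and Peer-to-peer Federated Learning.** `IFCA` [2] has each participating client evaluate all cluster models in every round. `PENS` [3] and `PANM` [1] compare sampled pairs of clients. With $r$ equal clusters, both approaches spend order $r$ or more comparisons per client. Our clients instead compare their data with signed aggregates of many peers.

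**High-dimensional Clustering.** For balanced Gaussian mixtures with $p\ge n$, Even, Giraud and Verzelen [4] place the information threshold at $a\lambda^2\approx1$. They give low-degree evidence that polynomial time requires $\lambda\gtrsim1$ or $a\lambda^2\gtrsim r$. The latter condition is the *spectral threshold*. Carpentier and Verzelen [5] study smaller dimensions. These works allow full access to the data. We prove an unconditional change of cost at the spectral threshold.

Diakonikolas et al. [6] cluster in almost-linear time at separation about $\sqrt r$, using $n\gtrsim pr$ points and weaker noise assumptions than ours. Our first stage adapts their Schatten-norm potential and one-dimensional splits to $p\ge n$.

**Query Lower Bounds.** Huleihel, Mazumdar and Pal [7] study detection of a planted dense subgraph from entry queries. Their rate has the same form as our third row. Aggregation allows much richer queries. For a planted $k$-clique under linear sketches, Rashtchian et al. [8] leave a gap between $n^2/k^4$ and $n^2/k^2$. Appendix C obtains the tight rate, up to logarithms, for recovering a weak Gaussian planted submatrix from arbitrary adaptive linear measurements. It does not settle the clique problem.

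Truncating the likelihood query by query comes from work on dense spikes [9], [10], where information may grow geometrically with the number of rounds. We need it to stay bounded for polynomially many rounds. For this we use the theorem of Frankston et al. [11], a use suggested by Park and Pham's work on selector processes [12]. Our simpler lower bound adapts the change of measure of Arias-Castro, Candès and Davenport [13].

## 3 Problem Formulation

Client $i\in[n]$ holds $d$ vectors in $\mathbb R^p$ with mean $\theta_i$. They may be its per-sample gradients at a common initial model. The *clusters* are the classes of clients with equal means. A vector $\xi$ is $s$-sub-Gaussian if $\mathbb Ee^{\langle u,\xi\rangle}\le e^{s^2\|u\|^2/2}$ for all $u$.

**Assumption 1 (Noise).** The $nd$ vectors are independent, and each differs from its mean by a $\sigma$-sub-Gaussian vector.

**Assumption 2 (Clustered Heterogeneity).** Every cluster has at least $a$ members. Clients in different clusters satisfy $\Delta\le\|\theta_i-\theta_j\|\le n^5\Delta$.

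Set
$$
r=\frac na,\qquad \lambda=\frac{d\Delta^2}{\sigma^2\sqrt p},\qquad \ell=\log n .
$$
Throughout, $n$ is large, $p\ge n$, $d\ge\ell^5$, $r\ge4$ and $\lambda\le n$. The last condition can be met by increasing $\sigma$. A protocol knows $n,a,d,\sigma,\Delta$, but not the number of clusters.

**Definition 1 (Similarity Protocol).** A client may form linear combinations of vectors it holds, send a vector to any peer, and evaluate the inner product of two vectors it holds. These inner products, called *similarities*, are announced to everyone. All choices, including the output partition, are arbitrary functions of the announced values and shared randomness.

The cost $Q$ is the total number of similarities. The *bandwidth* $M\ge1$ bounds the number of vectors that any client sends or receives during the whole run. Both are worst-case budgets. A protocol *succeeds* if, on every instance satisfying Assumptions 1 and 2, it outputs the true partition with probability at least $0.9$.

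A cosine of two gradients, as used in [1], costs three similarities.

The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $\ell$. Matrix norms without a subscript are operator norms. "With high probability" (w.h.p.) means failure probability at most $n^{-C'}$, for any prescribed $C'$ once the other constants are adjusted.

## 4 Method

### 4.1 Measuring Similarity with Fresh Batches

Each client splits its data into $\lceil\ell^5\rceil$ equal batches, discarding any remainder. Rescale so that batch means have $1$-sub-Gaussian noise. In these units let $\gamma=\Delta^2/\sqrt p$, so that
$$
\lambda/(3\ell^5)\le\gamma\le\lambda .
$$

To *read* a set of clients is to average one unused batch mean from each member. Our procedures act on two kinds of *items*. The *anchors* are $k$ disjoint sets of $K$ clients each. The *followers* are single clients. A read of the anchors is a $k\times p$ matrix whose rows have independent $K^{-1/2}$-sub-Gaussian noise.

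### 4.2 Neighbor Selection Based on Spectral Hashing

The procedure `SELECT` splits the items into groups. Let $t=\lceil\log_2n\rceil$, $h=\lceil C\ell\rceil$, $J=\lceil C\ell^2\rceil$ and $w=200Jh$. Read the anchors twice, obtaining $X$ and $X'$. Start with one group and repeat the following $J$ times.

1. Let $P$ be the orthogonal projection of $\mathbb R^k$ that subtracts group averages. Let $\hat H=\frac12P(XX'^\top+X'X^\top)P$.
2. For $q\in[h]$, draw $g_q\sim N(0,I_k)$. Compute $u_q=\hat H^{t-1}g_q$ and the *probe* $b_q=X^\top u_q$.
3. Read every item again. For each read $x$ and each nonzero $b_q$, locate $\langle x,b_q\rangle/\|b_q\|$ in a grid of width $w$. Each probe has its own uniformly random grid offset. Two items stay together only if they share a cell for every probe.

The matrix $\hat H$ is never formed. A product with it takes two linear combinations and $2k$ similarities. Shifted grids are a standard hashing device [14].

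### 4.3 Neighbor Augmentation Based on Sketched Anchors

The procedure `AUGMENT` finds, for each follower, the anchors that have its mean. One repetition runs `SELECT` and then takes two new reads $X,X'$. With the final projection $P$, let $\hat B=PX$ and $\hat B'=PX'$. Let $\hat x_i$ be follower $i$'s first read minus the average of the rows of $X$ in its group.

Draw uniform $u_1,\dots,u_m\in\{\pm1\}^k$, where $m=\lceil C\ell^{13}k/(K\gamma^2)\rceil$. Follower $i$ evaluates only $m$ similarities, from which it computes
$$
\hat v_i=\frac1m\sum_{q=1}^m\langle\hat x_i,\hat B'^\top u_q\rangle u_q,
\qquad
\mathrm{score}(i,j)=\langle\hat B_j,\hat B'_j\rangle-2\hat v_{ij}.
$$
This is a sign sketch in the manner of [15]. The follower accepts the anchors in its group whose score is within $\Delta^2/2$ of the smallest score there. It accepts none if its group has no anchor. Each follower–anchor pair is decided by majority over $\lceil C\ell\rceil$ repetitions.

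### 4.4 `ANM`: Aggregated Neighbor Matching

Larger anchors are less noisy, so they need fewer probes. Below the spectral threshold, `ANM` therefore grows its anchors by doubling.

> **Algorithm 1: `ANM`**
>
> 1. If $a\lambda^2\ge r\ell^{25}$, run `SELECT` $\lceil C\ell\rceil$ times with all clients as singleton anchors. Link two clients if they share a group in most runs, and stop.
> 2. Otherwise order the clients at random. Let $V(K)$ be the first $\min\{n,\lceil C\ell rK\rceil\}$ of them. Set $K=\lceil\ell^{14}/\gamma^2\rceil$.
> 3. Partition $V(K)$. If $K=1$, use `AUGMENT` with $V(1)$ as both anchors and followers. Otherwise use the exhaustive procedure of Lemma 3.
> 4. While $K<a$, form an anchor from $K$ members of each part, set $K\leftarrow\min\{2K,a\}$, and partition $V(K)$ by `AUGMENT`.

### 4.5 Theoretical Analysis

Define
$$
Q_0=\begin{cases}n,&\text{if }a\lambda^2\ge r\ell^{25},\\[2pt] n+r^2/\lambda^2+r^2/\lambda^4,&\text{otherwise.}\end{cases}
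$$

**Theorem 1 (Cost of `ANM`).** Suppose that Assumptions 1 and 2 hold and $a\lambda^2\ge\ell^{25}$. Then `ANM` recovers all clusters with probability at least $1-1/n$. It uses polylogarithmically many rounds, and
$$
Q=\tilde O(Q_0),\qquad M=\tilde O\big(\sqrt{Q_0/n}\big).
$$
If $a\lambda^2\ge r\ell^{25}$ or $\lambda^2\ge\ell^{25}$, it can be run on one machine in $\tilde O(pQ_0)$ arithmetic operations.

The next two theorems hold even for isotropic Gaussian noise.

**Theorem 2 (Cost of Assigning Clients).** Let $p\ge(nd)^6$. Every successful similarity protocol satisfies
$$
\min\{Q,\,4nM^2\}\ge\frac c\ell\Big(n+\frac{r^2}{\lambda^2}\Big).
$$
No similarity protocol succeeds if $a\lambda^2\le c$.

**Theorem 3 (Cost below the Spectral Threshold).** Let $p\ge(nd)^6$, $\lambda^2\le c/\ell^8$ and $1\le a\lambda^2\le cr/\ell^6$. Every successful similarity protocol satisfies
$$
\min\{Q,\,4nM^2\}\ge\frac{c\,r^2}{\lambda^4\ell^{12}} .
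$$

**Corollary 1 (Optimal Costs).** Let $p\ge(nd)^6$ and $a\lambda^2\ge\ell^{25}$. Suppose that $\lambda\ge1$ or $a\lambda^2/r\notin(c\ell^{-6},\ell^{25})$. Then the optimal similarity cost is $\tilde\Theta(Q_0)$ and the optimal bandwidth is $\tilde\Theta(\sqrt{Q_0/n})$. `ANM` attains both at once.

The corollary follows from the three theorems. When $\lambda^2>c/\ell^8$, Theorem 2 already covers the term $r^2/\lambda^4$.

**Remark 1 (The Jump).** Let $r=n^\beta$ with $0<\beta<1/2$. The spectral threshold is $\lambda\approx n^{\beta-1/2}$, far below the level at which a pairwise comparison is reliable. A polylogarithmic factor above it, the optimal costs are $\tilde\Theta(n)$ and $\tilde\Theta(1)$. A polylogarithmic factor below it, they are $\tilde\Theta(n^{2-2\beta})$ and $\tilde\Theta(n^{1/2-\beta})$.

## 5 Discussion on the Applicability of `ANM`

**Training after Matching.** Once the partition is exact, clients can train as in the `Oracle` baseline of [1]. For gradient data, $\Delta$ is the separation of the expected gradients at the initial model.

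**Network Requirements.** We assume that any two clients can communicate. Definition 1 does not charge for scalars. Sending all similarities and random coefficients along a tree costs each client $\tilde O(Q_0)$ numbers. Since $Q_0\le3n^2$ in Theorem 1, this fits within its bandwidth bound once $p\ge n^{3/2}$.

**Limits of the Results.** The lower bounds concern similarity protocols, so they exclude coordinate-wise processing. We do not prove them for $n\le p<(nd)^6$. The instance behind Theorem 3 has one small and one large cluster, and we do not prove that bound for equal sizes. For $\lambda<1$, a polylogarithmic window around the spectral threshold remains open. The logarithmic exponents are not optimized.

## 6 Conclusion

For similarity protocols in sufficiently high dimension, we have determined the two costs of neighbor matching up to logarithms, outside a narrow critical window. Above the spectral threshold, aggregation makes the cost per client polylogarithmic for any number of clusters. Polynomially below it, every such protocol has polynomial worst-case cost per client.

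## Appendix A: Proof of Theorem 1

We use the units of Section 4.1. Let $\Xi$ have $k\le n$ independent $s$-sub-Gaussian rows, and let $P_E$ project onto a fixed subspace $E\subseteq\mathbb R^p$. For unit vectors $u,y$, the variable $u^\top\Xi y$ is $s$-sub-Gaussian. A union bound over nets gives, w.h.p.,
$$
\|\Xi P_E\|\le Cs\sqrt{k+\dim E+\ell},\qquad\text{and in particular}\quad\|\Xi\|\le Cs\sqrt p. \tag{1}
$$

For $k$ anchors of size $K$, put $s=K^{-1/2}$. Since $kK\le n\le p$, we have $k\le s^2p$. Let $\Theta$ be the matrix of anchor means, and let $B=P\Theta$ and $H=BB^\top$.

### A.1 Selection

**Lemma 1.** `SELECT` separates two given items with equal means with probability at most $1/100$. W.h.p. it ends with $\|B\|^2\le\Lambda:=C\ell^6s\sqrt{kp}$.

*Proof.* Each probe is independent of the read in step 3. The normalized projections of two items with equal means thus differ by at most $2$ in expectation. One grid separates them with probability at most $2/w$, and there are $Jh$ grids. This proves the first claim.

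Write $X=\Theta+\Xi$ and $X'=\Theta+\Xi'$. The rows of $B$ always lie in the row space of $\Theta$. Apply (1) to that space and, conditionally on $\Xi'$, to the row space of $\Xi'$. W.h.p., simultaneously for all partitions,
$$
\|B\Xi^\top\|+\|\hat H-H\|\le C\sqrt{k\ell}\,(\|B\|+s\sqrt p). \tag{2}
$$

Consider one iteration. Let $P'$ be the new projection, so $P'P=P'$, and let $X''=\Theta+\Xi''$ be the new read. For $u=u_q$ and $b=b_q$ we have $Pu=u$, so $B^\top u=b-\Xi^\top u$. Therefore
$$
P'Hu=P'X''b-P'\Xi''b-P'B\Xi^\top u .
$$
The grid gives $\|P'X''b\|\le w\sqrt k\|b\|$. By (1), $\|\Xi''b\|\le C\sqrt{k\ell}\|b\|$ and $\|b\|\le(\|B\|+Cs\sqrt p)\|u\|$. Together with (2), this yields
$$
\|P'\hat Hu\|\le\delta\|u\|,\qquad\|\hat H-H\|\le\delta,\qquad\delta:=Cw\sqrt k\,(\|B\|+s\sqrt p). \tag{3}
$$

Let $\Phi=\operatorname{tr}\hat H^{2t}$ and $\Phi'=\operatorname{tr}(P'\hat HP')^{2t}$. Jensen's inequality, applied in an eigenbasis of $P'\hat HP'$ on the range of $P'$, gives $\Phi'\le\operatorname{tr}(P'\hat H^{2t})$. By $\chi^2$ concentration, w.h.p. for all $i,j$,
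$$
\|\hat H^t(e_i-e_j)\|^2\le\frac2h\sum_q\langle e_i-e_j,\hat H^tg_q\rangle^2,
\qquad
\frac1h\sum_q\|u_q\|^2\le2\operatorname{tr}\hat H^{2t-2}.
$$
The matrix $P'$ is a nonnegative combination of the matrices $(e_i-e_j)(e_i-e_j)^\top$. Hence, by (3) and Hölder's inequality,
$$
\Phi'\le\frac2h\sum_q\|P'\hat Hu_q\|^2\le4\delta^2k^{1/t}\Phi^{1-1/t}\le\frac{8\delta^2}{\|\hat H\|^2}\Phi .
$$

Suppose that $\|B\|^2>\Lambda$. Since $w=O(\ell^3)$ and $k\le s\sqrt{kp}$, a large constant in $\Lambda$ ensures $\delta\le\|B\|^2/8$. Then $\frac78\|B\|^2\le\|\hat H\|\le\frac98\|B\|^2$, and $\Phi'\le\Phi/2$.

Refinement never increases $\|B\|$. So if the final $\|B\|^2$ exceeds $\Lambda$, the potential halves in every iteration. Initially $\|B\|^2\le n^{11}\Delta^2$, and we obtain
$$
(\Lambda/2)^{2t}\le2^{-J}k\,(2n^{11}\Delta^2)^{2t}.
$$
But $\Delta^2\le n\sqrt p$ and $\Lambda\ge\sqrt{p/n}$, so this fails for $J=\lceil C\ell^2\rceil$. ∎

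### A.2 Augmentation

**Lemma 2.** Suppose that $K\gamma^2\ge\ell^{14}$ and that every follower has the mean of some anchor. Then `AUGMENT` w.h.p. returns exactly the follower–anchor pairs with equal means.

*Proof.* Fix a follower $i$ and an anchor $j_0$ with its mean. Consider one repetition. Condition on an outcome of `SELECT` in which the two share a group and $\|B\|^2\le\Lambda$.

Then $\hat x_i=B_{j_0}+\zeta$ with $\zeta$ being $2$-sub-Gaussian. Also $\hat B'_j=B_j+\zeta'_j$, where $\zeta'_j$ is $s$-sub-Gaussian and independent of $\zeta$ and $\hat B$. Let $v_i=\hat B'\hat x_i$. Expand the inner products, and bound the noise–noise terms conditionally on $\zeta'_j$, whose norm is at most $Cs\sqrt p$. W.h.p., for all $j$,
$$
|v_{ij}-H_{j_0j}|\le\eta,\qquad|\langle\hat B_j,\hat B'_j\rangle-H_{jj}|\le\eta,\qquad\eta:=C\sqrt\ell\,(\sqrt\Lambda+s\sqrt p).
$$
We have $\sqrt\Lambda\le C\ell^3s\sqrt p$ and $\Delta^2\ge\ell^7s\sqrt p$, so $\eta\le\Delta^2/100$. Moreover $\|v_i\|\le\Lambda+\sqrt k\,\eta\le2\Lambda$.

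Given $v_i$, each coordinate of $\hat v_i-v_i$ is $(\|v_i\|/\sqrt m)$-sub-Gaussian. Since $m\ge C\ell\Lambda^2/\Delta^4$, w.h.p. all coordinates have size at most $\Delta^2/100$. For every $j$ in the group it follows that
$$
\big|\mathrm{score}(i,j)-\|\Theta_j-\Theta_{j_0}\|^2+H_{j_0j_0}\big|\le\Delta^2/20 .
$$
In our applications each anchor lies inside a cluster, so distinct means are at distance at least $\Delta$. Hence $i$ accepts exactly those anchors in its group that have its mean.

For a pair $(i,j)$ with equal means take $j_0=j$. For other pairs take any valid $j_0$. By Lemma 1, each verdict is correct with probability at least $0.98$. The repetitions are independent, so the majority is correct for all pairs w.h.p. ∎

### A.3 Initial Anchors

**Lemma 3.** Suppose that $K\gamma^2\ge\ell^{14}$ and that $V$ contains at least $K$ members of every cluster. Then $V$ can be partitioned correctly w.h.p. from $O(\ell)$ tables $(\langle x_i,x'_j\rangle)_{i,j\in V}$, each formed from two new reads.

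*Proof.* A subscript $A$ denotes the average over a set $A$. For $K$-subsets $A,A'$ of $V$, let $\delta=\|\theta_A-\theta_{A'}\|$. Let $D=\langle x_A-x_{A'},x'_A-x'_{A'}\rangle$, computed from the first table.

The noise in each difference is $2K^{-1/2}$-sub-Gaussian. By (1), its norm is at most $C\sqrt{p/K}$ for all $A,A'$. A union bound over at most $n^{2K}$ pairs gives
$$
|D-\delta^2|\le e_1\delta+e_2,\qquad e_1=C\sqrt\ell,\quad e_2=C\sqrt{\ell p/K}. \tag{4}
$$
Thus $\hat d(A,A')=\sqrt{\max(D,0)}$ differs from $\delta$ by at most $e_1+\sqrt{e_2}\le\Delta/1000$.

We maintain $K$-sets $A(i)$ with $\|\theta_i-\theta_{A(i)}\|\le R$ for all $i\in V$. Any choice works for $R=n^5\Delta$. While $R\ge\Delta/10$, we halve $R$ as follows.

Let $U_i=\{j\in V:\hat d(A(i),A(j))\le2R+\Delta/1000\}$. This set contains all members of $i$'s cluster in $V$, and its means lie within $5R$ of $\theta_i$. Take a maximal family $\mathcal N_i$ of $K$-subsets of $U_i$ with pairwise $\hat d>R/8$. By maximality, some member has its mean at distance $\delta_*\le R/8+\Delta/1000$ from $\theta_i$.

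We bound $|\mathcal N_i|$ by Maurey's sampling argument. The average of $10^4$ means sampled from $A$ has mean squared distance at most $25R^2/10^4$ from $\theta_A$. So some such average lies within $R/20$ of $\theta_A$. The means of distinct members of $\mathcal N_i$ are more than $R/10$ apart. Hence $|\mathcal N_i|\le n^{10^4}$.

With a new table, let $A(i)$ minimize $\langle x_i-x_A,x'_i-x'_A\rangle$ over $A\in\mathcal N_i$. Subtract the term $\langle x_i-\theta_i,x'_i-\theta_i\rangle$, which does not depend on $A$. The remainder satisfies (4) with $\delta=\|\theta_i-\theta_A\|$, by a union bound over polynomially many pairs $(i,A)$. The minimizer therefore satisfies
$$
\delta^2-e_1\delta\le\delta_*^2+e_1\delta_*+2e_2 .
$$
This gives $\delta\le\delta_*+e_1+\sqrt{2e_2}\le R/2$.

Once $R<\Delta/10$, clients $i$ and $j$ share a cluster exactly when $\hat d(A(i),A(j))\le\Delta/2$. ∎

### A.4 Completing the Proof

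**Above the threshold.** Here $a\gamma^2\ge r\ell^{14}$, so $a\Delta^2\ge\ell^7\sqrt{np}>4\Lambda$. Suppose that a group contains sets $A,A'$ of $\lceil a/2\rceil$ members from two different clusters. Applying $B^\top$ to the normalized vector $\mathbf 1_A-\mathbf 1_{A'}$ gives $\|B\|^2\ge a\Delta^2/4>\Lambda$. By Lemma 1, w.h.p. there is no such group.

By Markov's inequality, a client is separated from more than half of its cluster with probability at most $0.02$. So two clients from different clusters share a group with probability at most $0.05$. Two clients from the same cluster do so with probability at least $0.99$. The majority vote is correct w.h.p., at a cost of $\tilde O(n)$ similarities.

**The remaining case.** Since $a\gamma^2\ge\ell^{14}$, the initial $K$ is at most $a$. By the hypergeometric Chernoff bound, w.h.p. every $V(K)$ with $K\le a$ contains $K$ members of each cluster. Also $V(a)=[n]$. Lemmas 2 and 3 now prove correctness by induction.

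A call to `AUGMENT` has $k=\tilde O(r)$ anchors and $N\le\min\{n,\tilde O(rK)\}$ followers, with $k\le N$. Its cost is
$$
\tilde O(Nm)=\tilde O\Big(N+\frac{Nr}{K\gamma^2}\Big)=\tilde O\Big(n+\frac{r^2}{\lambda^2}\Big).
$$
Lemma 3, when used, costs $\tilde O(|V(K)|^2)=\tilde O(r^2/\lambda^4)$. The whole run uses $O(\ell^4)$ batches per client. On the failure event we stop when a budget is exhausted.

**Bandwidth and rounds.** Averaging within disjoint groups, or forming and broadcasting one probe, costs $O(1)$ vectors per client along binary trees. There are $\tilde O(1)$ such steps.

The other $\tilde O(1)$ steps are blocks of size $N\times m$, with $N,m\le n$ and $Nm=\tilde O(Q_0)$. A block either forms $m$ combinations of $N$ vectors or evaluates all inner products between two lists. As in parallel matrix multiplication, cut it into tiles of side $\tau=\lceil\sqrt{Nm/n}\rceil$. There are at most $4n$ tiles, so each client takes at most four. Distribute each input, and add the partial outputs, along binary trees on the tiles concerned. This takes $O(\ell)$ rounds and $O(\tau)$ vectors per client.

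**Running time.** Outside Lemma 3, vector operations take time $\tilde O(pQ_0)$. Decoding a sketch takes time $O(Nmk)$ with $k\le p$, and voting takes time $\tilde O(n^2)\le\tilde O(np)$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Reduction to Linear Measurements

Let $\kappa=4\lambda$. A GOE matrix is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. We use the following result [16], [17]. If $\mathcal W$ is the Gram matrix of $N$ independent $N(0,I_p)$ vectors and $p/N^3\to\infty$, then $(\mathcal W-pI)/\sqrt p$ is within total variation $o(1)$ of a GOE matrix.

Call a binary matrix $Z$ with $n$ rows and at most $n$ columns *admissible* if each row has at most one nonzero entry and each class of equal rows has at least $a$ members.

**Lemma 4.** Let $p\ge(nd)^6$. A successful protocol yields an algorithm that makes at most $\min\{Q,4nM^2\}$ adaptive linear measurements of
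$$
Y=\kappa ZZ^\top+\mathrm{GOE}
$$
and finds the row classes of every admissible $Z$ with probability at least $0.89$.

*Proof.* Take $\sigma=1$ and standard Gaussian noise. Let $\theta_i=\sum_jZ_{ij}\mu_j$ with independent $\mu_j\sim N(0,4\Delta^2I_p/p)$. Assumption 2 holds with probability $1-o(1)$.

Let $N=nd$. The Gram matrix $G$ of all the data has the law of $\Sigma^{1/2}\mathcal W\Sigma^{1/2}$, where
$$
\Sigma=I_N+\frac{\kappa}{\sqrt p}\,ZZ^\top\otimes\frac{\mathbf 1\mathbf 1^\top}d .
$$
Up to total variation $o(1)$, the matrix $(G-pI)/\sqrt p$ is therefore $\sqrt p(\Sigma-I)+\Sigma^{1/2}\,\mathrm{GOE}\,\Sigma^{1/2}$.

Let $s_i$ be the eigenvalues of $\Sigma$. Working in its eigenbasis, the Kullback–Leibler divergence between the last summand and a GOE matrix is at most
$$
C\sum_{i\le j}(s_is_j-1)^2\le CN\|\Sigma-I\|_F^2\le CNn^4/p=o(1).
$$
We may thus replace that summand by a GOE matrix.

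Now rotate each client's $d$ coordinates so that $\mathbf 1/\sqrt d$ becomes the first. The first coordinates form an $n\times n$ block equal to $Y$. All other entries are independent noise, which the algorithm generates itself.

Every vector in the protocol has known coefficients. Let $\bar u\in\mathbb R^n$ collect their first coordinates. A similarity then needs only one measurement $\bar u^\top Y\bar u'$, so $Q$ measurements suffice.

Alternatively, the vectors $\bar u$ held by client $i$ lie in the span of $e_i$ and at most $M$ received vectors. Measuring all pairs of these generators as they arrive takes at most $n(M+1)^2\le4nM^2$ measurements. ∎

From now on, $Q$ counts measurements of $Y$. Given a prior on $Z$, we may fix the algorithm's randomness. We reveal the diagonal of $Y$ for free. By Gram–Schmidt, the queries $A_1,\dots,A_Q$ may be taken symmetric, zero on the diagonal and orthonormal. The answers are $\kappa\langle A_t,ZZ^\top\rangle$ plus independent $N(0,2)$ noise.

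### B.2 The Lower Bound

Take $k=\lfloor r/2\rfloor\ge2$ clusters $C_1,\dots,C_k$, each with $a$ known members. Give the remaining clients, of whom there are at least $n/2$, independent uniform labels. The diagonal carries no information, and recovering the partition recovers the labels.

Each answer has second moment at most $2+\kappa^2n^2$, so it carries $O(\ell)$ nats. Fano's inequality gives $Q\ge cn/\ell$.

For the second term, define
$$
f_{ij}=\kappa\big(e_i\mathbf 1_{C_j\setminus i}^\top+\mathbf 1_{C_j\setminus i}e_i^\top\big),\qquad E_i=\sum_{t\le Q}\sum_{j\le k}\langle A_t,f_{ij}\rangle^2 .
$$
The matrices $f_{ij}$ do not depend on the label of $i$. W.h.p. all clusters have size at most $a'=Ca\ell$, and then Cauchy–Schwarz gives $\sum_iE_i\le4\kappa^2a'Q$. In that case at most $1\%$ of the randomly labeled clients have $E_i>\bar E:=800\kappa^2a'Q/n$.

By averaging, we can fix one such client $i$ and all other labels so that the following holds. With probability at least $0.85$, client $i$ is labeled correctly and $E_i\le\bar E$. Stop the algorithm before any query that would push $E_i$ above $\bar E$.

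Let $\mathbb P_j$ be the law of the stopped transcript when $i$ has label $j$. Let $\mathbb P_*$ be its law when the off-diagonal signal in row and column $i$ is removed. The chain rule gives
$$
\frac1k\sum_j\mathrm{KL}(\mathbb P_*\|\mathbb P_j)=\frac{\mathbb E_*E_i}{4k}\le\frac{\bar E}{4k}.
$$
By Pinsker's inequality, $0.85\le1/k+\sqrt{\bar E/(8k)}$. Hence $\bar E\ge0.98k$, which means $Q\ge cr^2/(\lambda^2\ell)$.

Finally, $E_i\le\sum_j\|f_{ij}\|_F^2\le2\kappa^2n$ for any number of queries. The same argument with $\bar E=2\kappa^2n$ shows that success requires $a\lambda^2>c$. ∎

## Appendix C: Proof of Theorem 3

### C.1 Setup

We identify subsets of $[n]$ with their indicator vectors. Let $v$ contain each client independently with probability $\rho=2/r$, and take $Z=v$. The hypotheses force $a,r\to\infty$, so $a\le|v|<n/2$ with probability $1-o(1)$. By Lemma 4, it suffices to show that an algorithm with few measurements outputs $v$ with probability $o(1)$.

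Put $S_v=vv^\top-\operatorname{diag}(v)$. In place of the diagonal, we reveal the more informative vector $z=\kappa v+N(0,I_n)$. Since the queries are orthonormal, we may represent the answers as
$$
y_t=\langle A_t,\kappa S_v+W\rangle+\eta_t, \tag{5}
$$
where $W\in\mathbb R^{n\times n}$ and $\eta\in\mathbb R^Q$ have independent $N(0,1)$ entries. Let $T_t=(z,y_1,\dots,y_t)$, so that $A_{t+1}$ is a function of $T_t$. Let $\mathbb P_0$ be the law with no signal, and let $L_t(v)$ be the likelihood ratio of $T_t$ against $\mathbb P_0$.

Set
$$
q=\lceil\ell\rceil+1,\qquad D=\frac{c_1}{\lambda^2\ell^6},\qquad D_1=C_1D\ell^2 .
$$
The absolute constant $C_1\ge1$ is fixed in Lemma 5. We then choose $c_1\le1/2$ so that
$$
22\kappa^2D_1^2q^2\le D. \tag{6}
$$
Suppose that $Q$ is below the bound in Theorem 3. If $c$ is small enough, then
$$
\ell^2\le D\le a/2,\qquad n\rho^2\le D,\qquad Q\le D^2/\rho^2\le n^2 . \tag{7}
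$$

We use three published results.

**Fact 1** (from [11, Theorem 1.1]). Let $\nu$ be a probability measure on subsets of a set of at most $n$ points. Suppose that $\nu\{v:v\supseteq J\}\le\beta^{|J|}$ for all $J$. Then a random subset that includes each point independently with probability $\min\{1,C_0\beta\ell\}$ contains a member of the support of $\nu$ with probability at least $1/2$. Here $C_0$ is absolute.

**Fact 2** (contraction [18, Theorem 4.12]). For independent signs $\varepsilon_i$ and a bounded set of vectors $w$, we have $\mathbb E\sup_w\sum_i\varepsilon_i|w_i|\le\mathbb E\sup_w\sum_i\varepsilon_iw_i$.

**Fact 3** (matrix Bernstein [19, Theorem 6.1.1]). Let $X_j$ be independent centered $d_1\times d_2$ matrices of norm at most $1$. Let $V$ bound the norms of $\sum_j\mathbb EX_jX_j^\top$ and $\sum_j\mathbb EX_j^\top X_j$. Then $\mathbb E\|\sum_jX_j\|\le\sqrt{2V\log(d_1+d_2)}+\frac13\log(d_1+d_2)$.

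### C.2 Regular Sets

Fix $t\le Q$. We first isolate the directions that have been queried heavily. Let $P$ now denote the projection onto the eigenvectors of $\sum_{s\le t}A_s^2$ with eigenvalue above $D/\rho$. This matrix has trace $t$, so $\operatorname{tr}P\le D/\rho$.

Let $\mathcal C(A)=(I-P)A(I-P)$, and let $\tilde A_s$ be $\mathcal C(A_s)$ with its diagonal set to zero. Define the symmetric bilinear map
$$
\mathcal B(x,y)=(x^\top\tilde A_sy)_{s\le t}.
$$
Both operations on $A_s$ are orthogonal projections of $\mathbb R^{n\times n}$. Bessel's inequality gives the first of the bounds
$$
\sum_s\langle\tilde A_s,X\rangle^2\le\|X\|_F^2\ \text{ for all }X,\qquad\sum_s\tilde A_s^2\preceq\frac{4D}\rho I. \tag{8}
$$
For the second, use $(X-X')^2\preceq2X^2+2X'^2$ for symmetric matrices. We have $\sum_s\mathcal C(A_s)^2\preceq(I-P)\sum_sA_s^2(I-P)\preceq(D/\rho)I$, and $\sum_s\mathcal C(A_s)_{ii}^2\le1$ by Bessel's inequality.

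Call a set $v$ *regular at time $t$* if
$$
\max_{|x_i|\le v_i}\|Px\|^2\le D_1\qquad\text{and}\qquad\|\mathcal B(v,v)\|\le D_1 .
$$
Let $\mathcal G_t$ be the family of regular sets. It is determined by $T_{t-1}$, and $\mathcal G_0$ contains every set.

**Lemma 5.** Fix $A_1,\dots,A_t$ and a set $J_0$ with $|J_0|\le2D$. Let $R$ contain $J_0$, and let it contain each other point independently with probability $\rho'=\min\{1,C_0e^2\rho\ell\}$. If $C_1$ is large enough, then with probability at least $3/4$ every subset of $R$ belongs to $\mathcal G_t$.

*Proof.* We use the symmetrization method for random submatrices, as in [20]. Let $\pi_i=\mathbb P(i\in R)$ and $\omega_i=\varepsilon_iR_i$, with independent signs $\varepsilon_i$. For every seminorm $F$,
$$
\mathbb E\max_{|x_i|\le R_i}F(x)\le\max_{|x_i|\le\pi_i}F(x)+2\,\mathbb EF(\omega). \tag{9}
$$
Indeed, write $F(x)=\sup_w\langle w,x\rangle$. The left side is $\mathbb E\sup_w\sum_iR_i|w_i|$. Split $R_i=\pi_i+(R_i-\pi_i)$, symmetrize the second part, and apply Fact 2.

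By (7), $\|\pi\|^2\le2D+n\rho'^2\le CD\ell^2$. Also $\mathbb E\|P\omega\|^2\le2D+\rho'\operatorname{tr}P\le CD\ell$. So (9) gives
$$
\mathbb E\max_{|x_i|\le R_i}\|Px\|\le C\ell\sqrt D. \tag{10}
$$

Next, the $\tilde A_s$ have zero diagonals. Hence $\mathcal B(v,v)=4\,\mathbb E_I\mathcal B(v\cap I,v\setminus I)$ for a uniformly random subset $I$. For fixed $I$, the sets $R\cap I$ and $R\setminus I$ are independent. Let $(R',\omega')$ be an independent copy of $(R,\omega)$. Applying (9) in each argument, and using $\|\mathcal B(x,y)\|\le\|x\|\|y\|$, we get
$$
\begin{aligned}
\mathbb E\max_{v\subseteq R}\|\mathcal B(v,v)\|
&\le4\,\mathbb E\max_{|x_i|\le R_i,\ |y_i|\le R'_i}\|\mathcal B(x,y)\|\\
&\le4\|\pi\|^2+16\|\pi\|\,\mathbb E\|\mathcal B(\cdot,\omega)\|+16\,\mathbb E\|\mathcal B(\omega,\omega')\| .
\end{aligned}\tag{11}
$$

Let $N_j$ be the matrix of $\mathcal B(\cdot,e_j)$. By (8),
$$
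\|N_j\|\le1,\qquad\sum_jN_jN_j^\top\preceq I,\qquad\sum_jN_j^\top N_j=\sum_s\tilde A_s^2\preceq\frac{4D}\rho I .
$$
Fact 3 applies to $\sum_j\omega_jN_j$ with $V=2D+4D\rho'/\rho\le CD\ell$. It gives $\mathbb E\|\mathcal B(\cdot,\omega)\|\le C\ell\sqrt D$.

For the last term, split pairs $(i,j)$ by how many of their entries lie in $J_0$:
$$
\mathbb E\|\mathcal B(\omega,\omega')\|^2=\sum_{i,j}\pi_i\pi_j\|\mathcal B(e_i,e_j)\|^2\le\rho'^2Q+4D\rho'\cdot\frac{4D}\rho+4D^2\le CD^2\ell^2 .
$$
Thus (11) is at most $CD\ell^2$. Markov's inequality applied to (10) and (11) finishes the proof. ∎

### C.3 Moments of the Truncated Posterior

Define the unnormalized truncated posterior
$$
\nu_t(v)=\mathbb P(v)\,L_t(v)\,\mathbf 1\{v\in\mathcal G_t\},
$$
where $\mathbb P(v)$ is the prior. For $J\subseteq[n]$, let
$$
Z_J=\rho^{-|J|}\,\nu_t\{v:v\supseteq J\}=\mathbb E_v\big[L_t(v)\mathbf 1\{v\in\mathcal G_t\}\mid v\supseteq J\big].
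$$

**Lemma 6.** For all $t\le Q$ and all $J$, we have $\mathbb E_0Z_J^q\le e^{D+|J|}$.

*Proof.* After time $t$, also reveal the projection of $\kappa S_v+W$ onto $\ker\mathcal C$. Let $L^+$ be the likelihood ratio of this larger transcript, and define $Z_J^+$ with $L^+$ in place of $L_t$. Then $Z_J=\mathbb E_0[Z_J^+\mid T_t]$. By Jensen's inequality, it suffices to bound $\mathbb E_0(Z_J^+)^q$.

By (5), the larger transcript consists of adaptive linear measurements of $\mathbf y=(z,\kappa S_v+W,\eta)$. This is a standard Gaussian vector shifted by $\mathbf s_v=(\kappa v,\kappa S_v,0)$. The measured subspace is the orthogonal sum
$$
\mathbb R^n\ \oplus\ \ker\mathcal C\ \oplus\ \operatorname{span}\{(0,\mathcal C(A_s),e_s):s\le t\}.
$$
Let $\Pi$ project onto it. For any shift $\mathbf s$, the likelihood ratio is $L^+(\mathbf s)=\exp(\langle\Pi\mathbf s,\mathbf y\rangle-\|\Pi\mathbf s\|^2/2)$, and its $\mathbb P_0$-mean is one.

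Let $v,v'$ be regular and let $w=v\cap v'$. We bound $\kappa^{-2}\langle\Pi\mathbf s_v,\Pi\mathbf s_{v'}\rangle$ on each of the three summands.

*The first summand* contributes $|w|$.

*The second summand* contributes $2\operatorname{tr}(PS_vS_{v'})-\operatorname{tr}(PS_vPS_{v'})$. Here
$$
S_vS_{v'}=|w|\,vv'^\top-vw^\top-wv'^\top+\operatorname{diag}(w).
$$
Regularity bounds each of $\|Pv\|^2,\|Pv'\|^2,\|Pw\|^2$ by $D_1$. Averaging over random signs also gives $\operatorname{tr}(P\operatorname{diag}(v))\le D_1$, and likewise for $v'$ and $w$. In particular $\|PS_vP\|_F$ and $\|PS_{v'}P\|_F$ are at most $2D_1$. The contribution is thus at most $2(|w|+3)D_1+4D_1^2$.

*The third summand* is spanned by vectors whose Gram matrix dominates $I$, thanks to their components $e_s$. The projection of $\mathbf s_v/\kappa$ onto it therefore has squared norm at most
$$
\sum_s\langle\mathcal C(A_s),S_v\rangle^2=\|\mathcal B(v,v)\|^2\le D_1^2 .
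$$
So this summand contributes at most $D_1^2$.

Adding the three parts gives
$$
\langle\Pi\mathbf s_v,\Pi\mathbf s_{v'}\rangle\le\epsilon\,(|v\cap v'|+D_1),\qquad\epsilon:=11\kappa^2D_1. \tag{12}
$$
The right side does not depend on the transcript.

Let $v^1,\dots,v^q$ be independent draws from the prior conditioned to contain $J$. We have the identity
$$
\prod_\alpha L^+(\mathbf s_{v^\alpha})=L^+\Big(\sum_\alpha\mathbf s_{v^\alpha}\Big)\exp\Big(\sum_{\alpha<\beta}\langle\Pi\mathbf s_{v^\alpha},\Pi\mathbf s_{v^\beta}\rangle\Big).
$$
On the event that all draws are regular, apply (12). Then drop the indicator and take the $\mathbb P_0$-mean. This yields
$$
\mathbb E_0(Z_J^+)^q\le\mathbb E\exp\Big(\epsilon\sum_{\alpha<\beta}\big(|v^\alpha\cap v^\beta|+D_1\big)\Big).
$$

A point outside $J$ lies in $m\sim\mathrm{Bin}(q,\rho)$ of the draws, independently across points. By (6), $\epsilon q^2\le D/(2D_1)\le1$. Hence
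$$
\mathbb Ee^{\epsilon\binom m2}\le1+2\epsilon\,\mathbb E\tbinom m2\le1+\epsilon q^2\rho^2 .
$$
The moment is therefore at most $\exp(\epsilon q^2(|J|+D_1+n\rho^2))\le e^{|J|+D}$. ∎

### C.4 The Hidden Cluster Stays Regular

Let $\mathcal E_t$ be the event that $Z_J\le e^{D+|J|}$ for all $J$. By Lemma 6 and Markov's inequality,
$$
\mathbb P_0(\mathcal E_t^c)\le\sum_Je^{-(q-1)(D+|J|)}\le e^{1-(q-1)D}.
$$
Cauchy–Schwarz and Lemma 6 then give
$$
\mathbb E_0[Z_\varnothing\mathbf 1_{\mathcal E_t^c}]\le e^{-D}. \tag{13}
$$

**Claim.** For $t<Q$, on $\mathcal E_t$ we have $\nu_t(\mathcal G_{t+1}^c)\le e^{-D}$.

Fix a transcript $T_t$ in $\mathcal E_t$, which also fixes $\mathcal G_{t+1}$. Suppose that the claim fails. Let $\nu$ be the restriction of $\nu_t$ to $\mathcal G_{t+1}^c$, normalized to mass one. Then
$$
\nu\{v\supseteq J\}\le e^{2D}(e\rho)^{|J|}\qquad\text{for all }J.
$$
Choose an inclusion-maximal $J_0$ with $\nu\{v\supseteq J_0\}\ge(e^2\rho)^{|J_0|}$. It exists because the empty set qualifies. The two inequalities give $|J_0|\le2D$.

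By maximality, the law of $v\setminus J_0$ given $v\supseteq J_0$ satisfies the hypothesis of Fact 1 with $\beta=e^2\rho$. So with probability at least $1/2$, the random set $R$ of Lemma 5 has a subset outside $\mathcal G_{t+1}$. Lemma 5 bounds this probability by $1/4$. This contradiction proves the claim.

Return now to the true joint law of $v$ and the transcript. The claim and (13) give
$$
\mathbb P(v\in\mathcal G_t,\ v\notin\mathcal G_{t+1})=\mathbb E_0\,\nu_t(\mathcal G_{t+1}^c)\le2e^{-D}.
$$
Summing over $t$ yields $\mathbb P(v\notin\mathcal G_Q)\le2Qe^{-D}$.

Let $\hat v$ be the output. On $\mathcal E_Q$, if $|\hat v|\ge a$, then $\nu_Q(\hat v)\le e^D(e\rho)^a\le e^{-D}$, since $a\ge2D$ and $e\rho\le1/e$. With (13), we conclude that
$$
\mathbb P(\hat v=v,\ |v|\ge a)\le2(Q+1)e^{-D}=o(1),
$$
because $Q\le n^2$ and $D\ge\ell^2$. This contradicts Lemma 4 and proves Theorem 3. ∎
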